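# Hidden Periods and the Coalescence of Entry-Exit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamihigashi and Stachurski (2013) sample exactly from Hopenhayn's entry-exit model by coupling from the past, assuming that entrant productivity has full support. We determine when their algorithm terminates for an arbitrary entrant distribution. The setting is theirs: productivity lies in $[0,1]$, incumbents are updated monotonically and eventually exit, and the exit threshold is fixed. Aperiodicity turns out to be insufficient. The algorithm fails if and only if the model has a *hidden period*, meaning that every firm's life splits into a predetermined number of identical random stages, and these numbers share a divisor $d\ge2$. The largest such $d$ is the number of tracking processes that survive. When a fraction $p>0$ of entrants exit immediately, we also show that the algorithm looks back $O(H^3/p)$ periods on average, where $H$ is the expected survival time of the best firm. This order is sharp for $p\le 1/2$.

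*Keywords:* Coupling from the past, coalescence, firm dynamics
*JEL Classifications:* C61, C63

## 1 Introduction

In the industry model of Hopenhayn (1992), firms whose productivity falls below a threshold leave and are replaced by entrants. The stationary distribution of productivity is the model's main prediction, and it is rarely available in closed form. Kamihigashi and Stachurski (2013, 2015) showed how to draw from it exactly, using the coupling from the past (CFTP) method of Propp and Wilson (1996). Their algorithm starts a tracking process from every productivity level, drives all of them with the same shocks, and moves the starting date back until they coalesce. We refer to the 2013 paper as KS.

Replacement destroys monotonicity, so coalescence is not automatic. KS obtain it from long runs of entrants who are born below the threshold and leave at once. This argument says nothing when all entrants start at a common viable level, or when unviable entrants are screened out before they produce. Where it does apply, the resulting bound is exponential in the lifetime of the best firm. It is therefore natural to ask what can prevent coalescence, and how long coalescence really takes.

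The obvious conjecture is that periodicity is the only obstruction. We show that this is false, and we identify all the obstructions. The algorithm fails precisely when there is a productivity level $y$ with the following property. For almost every shock sequence, a firm entering at level $z$ is replaced on the same date as the last of $n(z)$ successive firms entering at level $y$, and the nonrandom integers $n(z)$ have a common divisor greater than one. Such a model is periodic when time is measured in lifetimes of $y$-firms, although it may be aperiodic in calendar time.

This structure is rigid enough to be ruled out by inspection. For example, the algorithm terminates for every entrant distribution if each continuing firm faces some risk to its expected remaining lifetime. For models with immediate exit, we also replace the exponential bound by a sharp cubic one. A variant of that bound covers some models with no immediate exit.

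Several earlier results are related. For finite chains, Grimmett and Holmes (2021, 2025) study the number of surviving trajectories under a general coupling. They show that it is deterministic and can exceed one for an aperiodic chain. Baccelli and Sodre (2018) study the graph that joins each birth date to the corresponding death date, and prove that it is connected when lifetimes are IID, integrable, and equal to one with positive probability. We use the same graph, but common shocks make our lifetimes dependent, as in the Doeblin trees of Baccelli *et al.* (2019).

The closest analogue of our main theorem is due to Antonov (1984); see also Malicet (2017). It states that random orientation-preserving homeomorphisms of the circle, minimal both forwards and backwards, either synchronize, preserve a common measure, or commute with a nontrivial homeomorphism of finite order. A hidden period resembles the third case. Our maps, however, may be discontinuous and noninjective. They need not preserve any cyclic order, because a young firm can exit before an old one. The main work is to show that such an order emerges whenever coalescence fails.

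Section 2 sets out the model and the algorithm. Section 3 states the results and applies them, section 4 concludes, and section 5 contains the proofs.

## 2 Preliminaries

### 2.1 The Model

Let $S:=[0,1]$ and fix an exit threshold $x\in(0,1)$. Let $\{U_t\}_{t\in\mathbb Z}$ and $\{Z_t\}_{t\in\mathbb Z}$ be independent IID sequences, where $Z_t$ has an arbitrary distribution $\nu$ on $S$. Incumbents are updated by $g_t:=g(\cdot,U_t)$, where $g$ is a Borel function with values in $S$. The entry-exit process is $\Phi_t=h_t\Phi_{t-1}$, where
$$h_t\phi:=g_t\phi\,\mathbb 1\{\phi\ge x\}+Z_t\,\mathbb 1\{\phi<x\}.$$
Write $g_{s,t}:=g_t\circ\cdots\circ g_{s+1}$, with $g_{s,s}$ the identity, and define $h_{s,t}$ likewise. The survival time of the best firm is $\sigma(t):=\min\{j\ge1: g_{t,t+j}1<x\}$. The following condition is maintained throughout. It is implied by assumption 2.1 of KS.

**Assumption 2.1.** The function $g$ is nondecreasing in its first argument, and $\mathbb P\{\sigma(0)<\infty\}>0$.

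Monotonicity gives $\mathbb P\{\sigma(0)>jn\}\le\mathbb P\{\sigma(0)>n\}^j$, so $H:=\mathbb E\,\sigma(0)$ is finite.

A firm with productivity $\phi$ at date $t$ is replaced at date
$$f_\phi(t):=1+\min\{s\ge t: g_{t,s}\phi<x\}.$$
This date is nondecreasing in $\phi$, and
$$t<f_\phi(t)\le f_1(t)=t+\sigma(t)+1,\qquad f_\phi(t-1)=f_{g_t\phi}(t)\ \text{ if }\phi\ge x. \tag{1}$$
The event $\{f_\phi(t)=s\}$ depends only on $U_{t+1},\dots,U_{s-1}$. We regard $f_\phi$ as a random map from $\mathbb Z$ to itself, and superscripts denote its iterates.

Let $e(\phi):=\mathbb E f_\phi(0)$ be the expected remaining lifetime. Put $f(t):=f_{Z_t}(t)$, so that $L:=f(0)$ is the lifetime of an entrant, and let $m:=\mathbb EL\le H+1$. The process regenerates at each entry. It therefore has a unique stationary distribution $\mu$, and
$$\mu(A)=\frac1m\sum_{j\ge0}\mathbb P\{L>j,\ g_{0,j}Z_0\in A\},\qquad \mu([0,x))=\frac1m \tag{2}$$
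(Meyn and Tweedie, 1993, chapter 10).

### 2.2 Coupling From the Past

The *tracking process* started from $\phi$ at date $s$ is $\{h_{s,t}\phi\}_{t\ge s}$. When $\sigma(-T)<T$, the KS algorithm computes the finite set
$$\Lambda_T:=\{h_{s,0}Z_s:\ -T<s\le f_1(-T)\}.$$
By (1), this set contains $h_{-T,0}(S)$. The algorithm stops at
$$T^*:=\min\{T\ge1:\ \sigma(-T)<T\text{ and }\Lambda_T\text{ is a singleton}\}.$$
If $T^*$ is almost surely finite, the element of $\Lambda_{T^*}$ is an exact draw from $\mu$.

### 2.3 Dynasties

Write $s\sim t$ if $f^i(s)=f^j(t)$ for some $i,j\ge0$, and call the equivalence classes *dynasties*. The tracking process started from $\phi$ at $t$ receives new firms at dates $f_\phi(t), f(f_\phi(t)),\dots$, and we assign it to the dynasty of those dates. Two tracking processes eventually couple if and only if they belong to the same dynasty.

**Lemma 2.1.** *The number of dynasties is almost surely a finite constant $k$. The set $X_t:=\bigcap_{s<t}h_{s,t}(S)$ has exactly $k$ points, one from each dynasty. If $k=1$, then $T^*$ is finite with a geometric tail. If $k\ge2$, then $T^*=\infty$ almost surely.*

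Thus $k$ is the number of tracking processes that survive, and our first task is to compute it.

## 3 Coalescence

### 3.1 Hidden Periods

We begin with an aperiodic model in which the algorithm never stops.

**Example 3.1.** Let $I_0,\dots,I_3$ be the quarters $[0,\frac14),[\frac14,\frac12),[\frac12,\frac34),[\frac34,1]$. Let $x=\frac14$, let $\nu$ be uniform on $I_3$, let $U_t$ be uniform on $(0,1)$, and set
$$g(\phi,u)=\begin{cases}u/2&\phi\in I_0\cup I_1,\\ (1+u)/4&\phi\in I_2,\\ (1+u)/2&\phi\in I_3.\end{cases}$$
Every lifetime $4,5,6,\dots$ has positive probability, and the process is aperiodic and uniformly ergodic. Yet a pair of tracking processes in $I_1\times I_3$ remains there until $U_t<\frac12$, and then moves to $I_0\times I_2$. One period later it is back in $I_1\times I_3$, with the roles exchanged. The pair never couples.

Here an entrant lives exactly as long as two successive firms started in $I_1$. This suggests the following definition.

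**Definition 3.1.** An integer $d\ge2$ is a *hidden period* if there are a level $y\in S$ and a Borel function $n\colon S\to\{d,2d,3d,\dots\}$ such that, for $\nu$-almost every $z$,
$$f_z(0)=f_y^{\,n(z)}(0)\quad\text{almost surely.} \tag{3}$$

By stationarity, (3) then holds at every date. If $y<x$, then $f_y(t)=t+1$ and (3) describes ordinary periodicity. Otherwise the stages may have random lengths. It is easy to see that a hidden period prevents coalescence. Our main result is that nothing else does.

**Theorem 3.1.** *Let assumption 2.1 hold and let $\nu$ be arbitrary.*

1. *If the model has no hidden period, then $k=1$, and $T^*$ is finite with a geometric tail.*
2. *Otherwise $T^*=\infty$ almost surely, and $k$ is the largest hidden period. Moreover, (3) holds with $d=k$ for a level $y$ such that $t\mapsto f_y(t)$ is almost surely nondecreasing.*

The proof is in section 5. To see the idea, suppose that $k\ge2$. At an entry date, $k-1$ dynasties are occupied by incumbents, so the entrant must join the remaining one whatever its productivity. This reduces the problem to a single entry level. In that case the entrant turns out to be the most productive of the $k$ survivors, so the survivors exit in rotation.

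Counting these exits defines a clock. Although the survivors are determined by past shocks, the increments of the clock can be recovered from future shocks alone. Independence of past and future then forces the time between successive exits to be the lifetime of a firm started at one fixed level.

Theorem 3.1 yields tests that depend only on the transition probabilities, and not on the monotone function $g$ used to simulate them. Call a level $\phi\ge x$ *riskless* if $e(g(\phi,U_1))$ is almost surely constant.

**Corollary 3.1.** *Under assumption 2.1, each of the following conditions implies that $T^*$ is finite with a geometric tail.*

- *(a) With positive probability, an entrant exits without ever visiting a riskless level.*
- *(b) An entrant's prospects can improve: $\mathbb P\{Z_0\ge x,\ e(g_1Z_0)>e(Z_0)\}>0$.*
- *(c) The generating function $\mathbb E s^L$ is not of the form $A(B(s)^d)$, where $d\ge2$ and $A,B$ are generating functions of positive integer-valued random variables.*

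Condition (a) contains the termination result of KS, since an entrant born below $x$ visits no riskless level. It also settles both of their numerical specifications for all entrant distributions.

In the first specification, incumbents follow a Gaussian autoregression, which we take to be truncated at 0 and 1. Every $\phi\ge x$ moves below $x$ with probability strictly between zero and one. Since $e=1$ below $x$ and $e\ge2$ elsewhere, no level is riskless. The algorithm therefore terminates for every $\nu$.

In the second, productivity is multiplied by a Uniform$(\alpha,1)$ shock. Here $e$ is strictly increasing on $[x,1]$, so $x$ is the only riskless level. A firm that does not enter at $x$ almost surely never visits it. The algorithm therefore terminates for every $\nu$ except the point mass at $x$, for which $L=2$ and it fails.

### 3.2 Time to Coalescence

Let $p:=\nu([0,x))$. The argument of KS waits for a block of $n$ periods in which the best firm exits and all $n$ entrants are born below $x$. Such a block has probability at most $p^n$. In fact the waiting time is polynomial.

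To cover some models with $p=0$ as well, let $\nu_u$ be the image under $g(\cdot,u)$ of the restriction of $\nu$ to $[x,1]$. Let $\kappa$ be the essential infimum over $u$ of the total mass of $\nu\wedge\nu_u$. Thus $\kappa$ measures the overlap between new and one-period-old firms, given the shock.

**Theorem 3.2.** *Let assumption 2.1 hold. If $\theta:=\max\{2p,\kappa/2\}$ is positive, then*
$$\mathbb ET^*\le 1+H+\frac{Hm^2}{\theta}. \tag{4}$$
*In particular, $\mathbb ET^*\le 4H^3/p$ whenever $p>0$. Conversely, for every integer $H\ge2$ and every $p\in(0,\frac12]$, there is a model with these values of $H$ and $p$, and with $\nu$ of full support, for which $\mathbb ET^*\ge H^3/(300p)$.*

The upper bound comes from following the stationary mass of the states that lead to a given value at date zero. As the starting date recedes, this mass is a martingale. The device is familiar from the voter model (Aldous and Fill, 2002, chapter 14) and from road coloring (Friedman, 1990). Here each entrant reallocates a mass $1/m$, which limits how often entrants at neighboring dates can lead to different final values.

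## 4 Conclusion

For monotone entry-exit models on an interval, a hidden period is the only obstruction to the KS algorithm. In particular, no condition on entrants is needed when every continuing firm faces risk to its expected lifetime. With a positive rate $p$ of immediate exit, the expected look-back is at worst of order $H^3/p$.

Two questions remain. We have no polynomial bound for terminating models with $\theta=0$. Also, the proof of theorem 3.1 uses the total order of $S$, so it does not cover firms with several state variables.

## 5 Proofs

All $\sigma$-fields are completed, so that events involving images of $S$ are measurable by the projection theorem. Statements about random objects hold almost surely.

### 5.1 The Surviving Processes

*Proof of lemma 2.1.* Suppose a dynasty contains a date at or before $t$. Follow the orbit of that date to its last point $s\le t$. Then $f(s)=f_\phi(t)$ for $\phi=g_{s,t}Z_s$. By (1), only finitely many dynasties meet $(-\infty,t]$.

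If $0$ were the first date of its dynasty with positive probability, the ergodic theorem would give infinitely many such dates below $0$, a contradiction. Hence every dynasty is unbounded below and contains some $f_\phi(t)$ for every $t$. The number of dynasties is thus finite and shift invariant, so it is a constant $k$.

The tracking processes started at $s$ have finitely many first entry dates, and they represent all the dynasties. Hence $|h_{s,t}(S)|\ge k$ for all $t\ge s$, with equality for large $t$. By stationarity, $\mathbb P\{|h_{s,t}(S)|=k\}\to1$ as $s\to-\infty$. These sets shrink as $s$ decreases, so $|X_t|=k$, and
$$X_t=h_{s,t}(S)\quad\text{whenever }|h_{s,t}(S)|=k. \tag{5}$$
It follows that $X_{t+1}=h_{t+1}(X_t)$. The points of $X_t$ therefore never couple, and they lie in distinct dynasties.

Since $X_0\subset\Lambda_T$, we have $T^*=\infty$ if $k\ge2$. If $k=1$, the finitely many dates in $(0,f_1(0)]$ have a common descendant under $f$. By stationarity, $\mathbb P\{T^*\le j\}>0$ for some $j$. The event $\{T^*\le j\}$ depends only on shocks dated in $(-j,0]$, and its translate $i$ periods into the past implies $T^*\le i+j$. Thus $\mathbb P\{T^*>i+j\}\le\mathbb P\{T^*>i\}\,\mathbb P\{T^*>j\}$, which gives the geometric tail. $\square$

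The set $X_t$ is independent of shocks dated after $t$. The distribution of a uniformly chosen point of $X_t$ is stationary, so
$$\mathbb E\,|X_t\cap A|=k\mu(A). \tag{6}$$
At most one point of $X_t$ lies below $x$, since two such points would couple. Let
$$\mathcal E:=\{t:\min X_{t-1}<x\},\qquad Y_t:=g_t(X_{t-1}\cap[x,1]).$$
Then $\mathbb P\{0\in\mathcal E\}=k/m>0$. For $t\in\mathcal E$ we have $X_t=Y_t\cup\{Z_t\}$ and $|Y_t|=k-1$.

**Lemma 5.1.** *For $\nu$-almost every $z$, we have $f_z(t)\sim t$ for all $t$.*

*Proof.* Let $Z'$ be an independent copy of $Z_0$. The pair $(\mathbb 1\{0\in\mathcal E\},Y_0)$ is independent of $Z_0$, $Z'$ and the shocks dated after $0$. Those later shocks determine the maps $\phi\mapsto f_\phi(0)$ and the relation $\sim$ on positive dates.

On $\{0\in\mathcal E\}$, the date $f_{Z_0}(0)$ lies in the one dynasty not represented by $Y_0$. Replacing $Z_0$ by $Z'$ leaves the joint distribution unchanged, so $f_{Z'}(0)$ lies in that dynasty too. The event $\{f_{Z'}(0)\sim f_{Z_0}(0)\}$ is independent of $\{0\in\mathcal E\}$, and hence has probability one. Since $f_{Z_0}(0)\sim0$, Fubini's theorem and stationarity complete the proof. $\square$

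### 5.2 A Single Entry Level

In the next proposition, stopping times refer to the filtration generated by $\{U_t\}$.

**Proposition 5.1.** *Let $\nu$ be the point mass at $z$ and suppose $k\ge2$. There are a level $y$ and a random function $C\colon\mathbb Z\to\mathbb Z$, defined up to an additive constant, with the following properties.*

1. *The increment $C(t+1)-C(t)$ lies in $\{0,1\}$ and is a fixed function of $(U_{t+1},U_{t+2},\dots)$.*
2. *We have $s\sim t$ if and only if $C(s)\equiv C(t) \pmod k$.*
3. *If $a$ and $b$ are finite stopping times with $C(a)=C(b)$, then $a=b$.*
4. *The map $f_y$ is nondecreasing, $C(f_y(t))=C(t)+1$ for all $t$, and $f_z=f_y^k$.*

*Proof. Step 1: the entrant is the most productive survivor.* Let $D(t)$ be the largest $s$ such that $\mu\{\phi:f_\phi(t)=s\}>0$. This depends only on shocks dated after $t$. By (6) and independence,
$$f_\phi(t)\le D(t)\quad\text{for all }\phi\in X_t. \tag{7}$$
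On $\{f(0)>j\}$ we have $f(0)=f_{g_{0,j}z}(j)$. Both this event and $g_{0,j}z$ are independent of shocks dated after $j$. Hence (2) gives
$$\sum_{j\ge0}\mathbb P\{j<f(0)=D(j)\}=m\,\mathbb E\,\mu\{\phi:f_\phi(0)=D(0)\}>0.$$
Fix $j$ such that $\Gamma:=\{j<f(0)=D(j)\}$ has positive probability.

Suppose that, with positive probability, $0\in\mathcal E$ and $Y_0$ contains a point $w\ge z$. This event is independent of $\Gamma$, so the two occur together with positive probability. When they do, $f_w(0)\ge f(0)$ by monotonicity. The inequality is strict because $w$ and $z$ lie in different dynasties. The firm at $w$ is then still present at date $j$, its productivity lies in $X_j$, and it is replaced after $D(j)$. This contradicts (7). Hence $\max Y_t<z$ for all $t\in\mathcal E$.

*Step 2: survivors exit in rotation.* Enumerate $\mathcal E$ as $\cdots<t_{-1}<t_0<t_1<\cdots$. Clearly $f(\mathcal E)\subset\mathcal E$. Assumption 2.1, applied to independent blocks of shocks, shows that for each $t$ some $u<t$ has $f_1(u)\le t$. So every point of $X_t$ is the productivity of a firm that entered at some date in $\mathcal E$. As survivors never couple, the points of $X_t$ correspond one-to-one to the dates $s\in\mathcal E$ with $s\le t<f(s)$. In particular, $f$ maps $\mathcal E$ onto $\mathcal E$.

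Take $s<t$ in $\mathcal E$. Either $f(s)\le t<f(t)$, or the firm that entered at $s$ belongs to $Y_t$. In the second case, step 1 and the absence of coupling give $f(s)<f(t)$. Thus $f$ is an increasing bijection of $\mathcal E$, and so it shifts the indices by a constant. That constant is the number of firms present, namely $k$:
$$f(t_i)=t_{i+k}.$$

*Step 3: the clock.* Every dynasty meets $\mathcal E$, so every orbit of $f$ eventually remains in $\mathcal E$. If $f^j(t)=t_i$, set $C(t):=i-jk$. This is well defined, and
$$C(t_i)=i,\qquad C(f(t))=C(t)+k.$$
Property 2 follows.

By (5), the shocks dated after $r$ determine $X_u$ for all large $u$. They also determine $f$ on $[r,\infty)$. Hence the differences of $C$ on $[r,\infty)$ are fixed functions of $(U_{r+1},U_{r+2},\dots)$.

The level sets of $C$ are finite, by the usual mass transport argument. Indeed, the map $t\mapsto t_{C(t)}$ does not depend on the enumeration and commutes with time shifts, so
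$$\mathbb E\,|\{t:t_{C(t)}=0\}|=\sum_t\mathbb P\{t_{C(0)}=-t\}=1.$$
By stationarity, the event $G_s:=\{C(u)\ne C(s)\text{ for all }u>s\}$ therefore has positive probability. It depends only on shocks dated after $s$.

Now let $a,b$ be as in property 3. The event $\{a=s<b\}$ is independent of $G_s$, and the two cannot occur together. So $\mathbb P\{a=s<b\}=0$ for every $s$. By symmetry, $a=b$.

*Step 4: the stages.* Call a level $y$ a *unit* if $C(f_y(0))=C(0)+1$ almost surely. By property 3 and stationarity, any two units give the same map $f_y$.

Let $W:=\min(X_{-1}\cap[x,1])$, which exists because $k\ge2$. On $\{0\in\mathcal E\}$, step 1 shows that $\min X_0=g_0W$. The next date in $\mathcal E$ is then $f_{g_0W}(0)$, so
$$C(f_{g_0W}(0))-C(0)=1\quad\text{on }\{0\in\mathcal E\}.$$
The three objects $(\mathbb 1\{0\in\mathcal E\},W)$, $U_0$ and $(U_1,U_2,\dots)$ are independent. By step 3, the last of them determines $C(f_\phi(0))-C(0)$ for every $\phi$. Fubini's theorem therefore gives a nonrandom $w\ge x$ such that $g(w,u)$ is a unit for almost every $u$.

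Fix a unit $y$. By (1), and the independence of $U_{t+1}$ from later shocks,
$$f_w(t)=f_{g_{t+1}w}(t+1)=f_y(t+1)\quad\text{for all }t.$$
If $y\ge w$, this gives $f_y(t)\ge f_y(t+1)$ for all $t$, which is impossible because $f_y(t)>t$. So $y<w$, and $f_y(t)\le f_w(t)=f_y(t+1)$. The stopping times $f_z(t)$ and $f_y^k(t)$ both have clock value $C(t)+k$, so they are equal by property 3. This proves property 4.

Finally, apply the nondecreasing map $f^j$ to the inequalities $t\le t+1\le f_y(t)$. For large $j$ all three images lie in $\mathcal E$, where $C$ is increasing. Subtracting $jk$ gives $C(t)\le C(t+1)\le C(t)+1$, which completes property 1. $\square$

### 5.3 General Entry Distributions

*Proof of theorem 3.1.* Suppose first that $d$ is a hidden period. Since $Z_t$ is independent of the incumbent shocks, $f(t)=f_y^{\,n(Z_t)}(t)$ for all $t$. The $f$-orbit of $f_y^i(0)$ thus lies in $\{f_y^j(0):j\equiv i\pmod d\}$. These sets are disjoint for $i=0,\dots,d-1$, so $k\ge d$.

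In view of lemma 2.1, it remains to show that if $k\ge2$, then $k$ is a hidden period with $f_y$ nondecreasing.

Call $z$ *good* if the conclusion of lemma 5.1 holds for it. For good $z$, consider the model in which all firms enter at $z$, driven by the same $\{U_t\}$. Call its dynasties $z$-dynasties, and let $k_z$ be their number. Each $z$-dynasty lies inside a dynasty of the original model, so $k_z\ge k\ge2$. Proposition 5.1 supplies a clock $C_z$.

At date $t$, label each $z$-dynasty by the value of $C_z(\cdot)-C_z(t)$ modulo $k_z$ on it. Let $\pi_t$ be the partition of $\mathbb Z/k_z\mathbb Z$ that groups together the labels lying in the same original dynasty. It has $k$ classes. It is a fixed function of the shocks $(U_s,Z_s)_{s>t}$, and $\pi_{f_z(t)}=\pi_t$.

For each $j\ge1$, the date $\tau:=f_z^j(0)$ is a stopping time with $\tau\ge j$. Hence $\pi_0=\pi_\tau$ is independent of the shocks dated $1,\dots,j$. As $j$ is arbitrary, $\pi_0$ is independent of itself. So all the $\pi_t$ equal one nonrandom partition.

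At some date $C_z$ rises by one, which shifts every label by one. The partition is therefore translation invariant, and its classes are the cosets of a subgroup. Consequently $k$ divides $k_z$, and in the original model
$$s\sim t\iff C_z(s)\equiv C_z(t)\pmod k.$$
Since $k\ge2$ and the increments of $C_z$ lie in $\{0,1\}$, it follows that
$$C_z(t+1)-C_z(t)=\mathbb 1\{t\not\sim t+1\}.$$
The right side does not involve $z$. Any two good levels thus have the same clock $C$.

Fix one good level, and let $y$ be the level that proposition 5.1 supplies for it. Then $f_y$ is nondecreasing. For every good $z$,
$$C(f_z(0))=C(0)+k_z=C(f_y^{k_z}(0)).$$
Property 3 gives $f_z(0)=f_y^{k_z}(0)$. Successive stages have IID lengths, so $k_z=e(z)/e(y)$, which is Borel in $z$. Hence (3) holds with $n(z)=k_z$, a multiple of $k$. $\square$

*Proof of corollary 3.1.* Suppose $k\ge2$, and take $y$ and $n$ from theorem 3.1. We show that all three conditions fail. Fix $z$ satisfying (3).

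(a) On $\{f_y(0)=s\}$ we have $f_z(0)=f_y^{\,n(z)-1}(s)>s$. So $W:=g_{0,s-1}z$ is at least $x$, and $f_{g_sW}(s)=f_y^{\,n(z)-1}(s)$. Conditioning on $U_1,\dots,U_s$ gives
$$e(g_sW)=(n(z)-1)\,e(y)\quad\text{on }\{f_y(0)=s\}.$$
Both $W$ and the event $\{f_y(0)=s\}$ depend only on $U_1,\dots,U_{s-1}$. Hence $W$ is almost surely riskless on this event. Almost every entrant therefore visits a riskless level.

(b) The map $f_z=f_y^{\,n(z)}$ is nondecreasing. For $z\ge x$ this gives $f_{g_1z}(1)=f_z(0)\le f_z(1)$. Conditioning on $U_1$ yields $e(g_1z)\le e(z)$.

(c) The lifetime $L$ is the sum of $n(Z_0)$ IID stage lengths, and these are independent of $Z_0$. Hence $\mathbb Es^L=A(B(s)^k)$, where $A$ and $B$ are the generating functions of $n(Z_0)/k$ and $f_y(0)$. $\square$

### 5.4 Time to Coalescence

*Proof of the upper bound in theorem 3.2.* For $t\le0$, let $\psi_t:=h_{t,0}$ and $c(t):=\psi_tZ_t$. For finite signed measures on $S$, define
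$$\langle\alpha,\beta\rangle_t:=(\alpha\otimes\beta)\{(a,b):\psi_ta=\psi_tb\}.$$
This form is positive semidefinite, since $\langle\alpha,\alpha\rangle_t=\sum_v\alpha(\psi_t^{-1}\{v\})^2$. Put $R_t:=\langle\mu,\mu\rangle_t\in[0,1]$ and $q_t:=1-\langle\nu,\nu\rangle_t$.

By (2), the image of $\mu$ under $h_t$ is $\gamma_t+\delta_{Z_t}/m$, where $\gamma_t$ is the image under $g_t$ of $\mu$ restricted to $[x,1]$. Its mean is $\bar\gamma+\nu/m=\mu$, where $\bar\gamma:=\mathbb E\gamma_t$. Now $\psi_{t-1}=\psi_t\circ h_t$, and $\gamma_t$, $Z_t$ and $\psi_t$ are independent. Conditioning on the shocks dated after $t$, and using positive semidefiniteness, we get
$$\mathbb ER_{t-1}\ \ge\ \mathbb E\Big[\langle\bar\gamma,\bar\gamma\rangle_t+\frac2m\langle\bar\gamma,\nu\rangle_t+\frac1{m^2}\Big]=\mathbb ER_t+\frac{\mathbb Eq_t}{m^2}.$$
Summing over $t$ gives
$$\sum_{t\le0}\mathbb Eq_t\le m^2. \tag{8}$$

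For $t\le-1$, let $\Delta_t:=\{c(t)\ne c(t+1)\}$. We bound its probability in two ways.

First, $\psi_t$ equals $c(t+1)$ on $[0,x)$. So $b:=\nu\{\psi_t\ne c(t+1)\}$ satisfies $1-b\ge p$, and $q_t\ge2b(1-b)\ge2pb$. Since $\mathbb Eb=\mathbb P(\Delta_t)$, we obtain $2p\,\mathbb P(\Delta_t)\le\mathbb Eq_t$.

Second, let $\eta:=\nu\wedge\nu_{U_{t+1}}$. On $\Delta_t$, the value of $\psi_{t+1}$ at each point differs from $c(t)$ or from $c(t+1)$. Since $\psi_t=\psi_{t+1}\circ g_{t+1}$ on $[x,1]$,
$$\kappa\,\mathbb 1_{\Delta_t}\le\eta\{\psi_{t+1}\ne c(t)\}+\eta\{\psi_{t+1}\ne c(t+1)\}\le\nu\{\psi_t\ne c(t)\}+\nu\{\psi_{t+1}\ne c(t+1)\}.$$
Taking expectations gives $\kappa\,\mathbb P(\Delta_t)\le\mathbb Eq_t+\mathbb Eq_{t+1}$. Together with (8), the two bounds yield $\sum_{t\le-1}\mathbb P(\Delta_t)\le m^2/\theta$.

If $1\le T<T^*$, then either $\sigma(-T)\ge T$, or $\Delta_t$ occurs for some $t$ with $-T<t\le-T+\sigma(-T)\le-1$. Therefore
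$$T^*-1\le\sum_{T\ge1}\mathbb 1\{\sigma(-T)\ge T\}+\sum_{t\le-1}\mathbb 1_{\Delta_t}\sum_{s<t}\mathbb 1\{\sigma(s)\ge t-s\}.$$
The first sum has mean $H$. The inner sum also has mean $H$, and it depends only on shocks dated before $t$, so it is independent of $\Delta_t$. This proves (4). The bound $4H^3/p$ follows from $m\le H+1$ and $H\ge1$. $\square$

*Proof of the lower bound in theorem 3.2.* Let $x=1/H$ and $g(\phi,u)=\max\{\phi-1/H,0\}$, so that $\sigma\equiv H$. To begin with, let $\nu=p\delta_0+(1-p)\delta_1$. Lifetimes are then IID, equal to $1$ with probability $p$ and to $N:=H+1$ otherwise.

Put $d:=\lfloor N/2\rfloor\ge H/2$, and let $\tau$ be the first common date of the $f$-orbits of $0$ and $d$. Until they meet, these orbits use different entry shocks, so we may treat them as independent. They are unions of the integer intervals
$$J_i=[iN+M_i,\ iN+M_{i+1}],\qquad J_i'=d+[iN+M_i',\ iN+M_{i+1}']\qquad(i\ge0).$$
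Here $M_i$ and $M'_i$ are independent sums of $i$ IID geometric variables, each with mean $p/(1-p)$ and variance $v:=p/(1-p)^2\le4p$.

Suppose that $M_{i+1}-M_i'<d$ and $M'_{i+1}-M_{i+1}<d$ for all $i<r$. Then $J_0<J_0'<J_1<\cdots<J_r$, so $\tau\ge rN$. Both differences are martingales in $i$, with second moments at most $2rv$ at $i=r-1$. Doob's inequality gives
$$\mathbb P\{\tau<rN\}\le\frac{4rv}{d^2}\le\frac rK,\qquad K:=\frac{H^2}{64p}.$$

Clearly $T^*\ge N$. For $T\ge N$, every date in $(-T,-T+N]$ equals $f_\phi(-T)$ for some $\phi$, so $\Lambda_T=h_{-T,0}(S)$. These sets are nested, and hence $T^*\le T$ implies $c(-T+1)=c(-T+1+d)$. A value at or above $x$ determines the firm's entry date, while a value below $x$ forces an entry at date $1$. The orbits of $-T+1$ and $-T+1+d$ therefore meet by date $1$, and $\mathbb P\{T^*>T\}\ge\mathbb P\{\tau>T\}$. Summing over $T$,
$$\mathbb ET^*\ge N\Big(1+\sum_{r\ge2}(1-r/K)^+\Big)\ge N\max\Big\{1,\frac K2-1\Big\}\ge\frac{NK}4\ge\frac{H^3}{256p}.$$

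Finally, replace $\nu$ by $(1-\varepsilon)\nu+\varepsilon\nu'$, where $\nu'$ has full support and $\nu'([0,x))=p$. Each probability $\mathbb P\{T^*>T\}$ involves finitely many entry shocks, so it is continuous in $\varepsilon$. By Fatou's lemma, $\mathbb ET^*\ge H^3/(300p)$ for small $\varepsilon>0$. $\square$
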